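# Private Sampling Is Private Learning, up to a Square

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic data can be made private by releasing a private model, or by releasing only a private sample. The second task looks much easier, and has been studied one family of distributions at a time. We determine how much easier it can be under pure privacy, over all families.

Suppose that an $\varepsilon$-differentially private algorithm turns $n$ records into one point whose distribution has small constant KL error on a class. We show that the class has metric entropy $O(n^2\varepsilon+n^2\varepsilon^2\log(n\varepsilon))$ and can be privately learned from $O(n^2(1+\varepsilon\log(n\varepsilon)))$ records. Both bounds are optimal up to constants, including the logarithm. Under integral privacy with a constant budget, the entropy bound drops to $O(n)$, so sampling is as hard as density estimation. In total variation, we show that a class can be privately sampled to every accuracy if and only if it is totally bounded, and that efficient private samplers give efficient private generative models. The main proof runs the sampler repeatedly on its own outputs.

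## 1 Introduction

Synthetic data is one of the most requested products of differential privacy (DP). The usual route is to learn a private model of the target distribution, which can then be sampled at will. Husain, Cranko and Nock (2018) took another route: keep the model hidden, and let the randomness of sampling provide the protection. By confining the model to a *mollifier*, a set of densities with bounded ratios, they obtain *integral privacy*, which protects groups of every size. Their budget is spent anew on each released point, whereas a private model is paid for once.

This comparison raises a basic question. **How much can be saved by releasing a sample instead of a model?** Raskhodnikova et al. (2021) formulated it in terms of sample complexity, and it has since been answered for several specific families.

There are reasons to expect an unbounded saving in general. A mollifier is infinite-dimensional, yet each of its members can be sampled privately by someone who knows it. In supervised learning, one label can be predicted privately for every class of finite VC dimension (Dwork and Feldman, 2018), while even thresholds on the line have no pure private learner (Feldman and Xiao, 2015).

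We show that for sampling the saving is at most a square, up to a logarithmic factor that we also determine.

| Guarantee | Largest entropy of a class that can be sampled from $n$ records |
|---|---|
| $\varepsilon$-DP, $\varepsilon\le1$ | $\Theta\big(n^2\varepsilon+n^2\varepsilon^2\log(n\varepsilon)\big)$ |
| Groups of size $g$, $\varepsilon\le1$ | $n^2\varepsilon/g$, up to a factor $O(1+\varepsilon\log(n\varepsilon/g))$ |
| $\varepsilon$-integral privacy | $ne^{\varepsilon}$, up to a factor $O(\varepsilon^2)$ |

*Table 1: Summary of Theorems 5 and 8. The KL error is a small constant. The quantities $n\varepsilon$, $n\varepsilon/g$ and $\varepsilon$, respectively, exceed a large constant.*

▷ **Every private sampler contains a private learner.** We assume nothing about the class, not even that it can be learned without privacy. The learner uses the sampler as a black box and does not need to know the class. Read in reverse, this is a universal lower bound: sampling from a class of entropy $H$ with $\varepsilon\le1$ takes $\Omega(\sqrt{H/\log H})$ records.

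▷ **The main idea** uses the fact that a sampler's output has the same type as its input. We start from points that depend on no data, and repeatedly append the sampler's output on a random subset of the points generated so far. Privacy forces this process to reach a good model of any given target with probability about $e^{-n^2}$. There can therefore be only about $e^{n^2}$ distinguishable targets.

▷ **The scope of the result.** We consider pure privacy and, like Husain et al., measure error by the KL divergence. Total variation error $O(1/(n\varepsilon))$ gives the same conclusion, and this threshold is sharp. The learner with optimal sample size takes exponential time. A second reduction runs in polynomial time and uses more records.

§2 reviews related work. §3 gives definitions and a basic lemma. §4 presents the algorithm and its guarantees. §5 gives the matching examples, and the last two sections discuss and conclude. The remaining proofs are in the Appendix.

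## 2 Related work

Raskhodnikova et al. (2021) determined the cost of private sampling for finite alphabets and product distributions. For products with bounded biases, they found a quadratic saving over learning under approximate DP. Gaussians were treated by Ghazi et al. (2023) and Iverson et al. (2025), and the release of several points by Cheu and Nayak (2025) and Zare Moayedi et al. (2026). The arguments closest to ours are lower bounds of Raskhodnikova et al. and Ghazi et al., which run a sampler many times and pass the results to a non-private estimator. They need an estimator, and a lower bound for estimation, that are specific to the family. We need neither.

A second line of work gives the sampler the target distribution itself (Husain et al., 2020; Park et al., 2024; Asoodeh, 2026). It obtains exact minimax risks, including for all densities within constant factors of a reference. Our results show that this model differs qualitatively from access to finitely many records.

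For learning, pure DP is governed by covering and packing numbers (Bun et al., 2019). Afzali et al. (2026) show that all learnable classes are learnable under *approximate* DP, using private sampling as an intermediate step. Such classes can have infinite entropy.

Our proof combines several known ideas. Subsampling amplifies privacy (see Balle et al., 2018). Applying McDiarmid's inequality to the log-probabilities of a private algorithm is an argument of Cummings et al. (2016). Arguments of this type also underlie the quadratic conversion from privacy to replicability of Bun et al. (2023). The link between sequential prediction and metric entropy is classical (Haussler and Opper, 1997; Yang and Barron, 1999). Feeding a predictor its own outputs is called predictive resampling (Fong et al., 2023), and private selection from a random list of candidates follows Beimel et al. (2019). What is new is that a private sampler is a sequential predictor with a *parametric* rate, and that the resulting entropy bound is exact in order.

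## 3 Basic definitions and results

▷ **Basic definitions.** Let $\mathcal X$ be a standard Borel space. We write $\mathrm{KL}(P,Q)=\int\log(dP/dQ)\,dP$ and use $\mathrm{TV}$ for total variation distance. The *entropy* $H(\mathcal P,\tau)$ of a class $\mathcal P$ is the logarithm of the largest number of its members at pairwise TV distance greater than $\tau$. The class is *totally bounded* if this is finite for every $\tau>0$.

▷ **Samplers and privacy.**

**Definition 1.** A *sampler with $n$ records* is a Markov kernel $\mathcal A$ from $\mathcal X^n$ to $\mathcal X$. Its output distribution is $\mathcal A(D)$ on a dataset $D$, and
$$Q_P=\mathbb E_{D\sim P^n}\,\mathcal A(D)$$
on a target $P$. Its *KL error* on $\mathcal P$ is $\sup_{P\in\mathcal P}\mathrm{KL}(P,Q_P)$. Its *TV error* is defined likewise.

**Definition 2.** An algorithm is *$(\varepsilon,g)$-private* if $\mathcal A(D)(S)\le e^\varepsilon\mathcal A(D')(S)$ for all events $S$ and all $D,D'$ that differ in at most $g$ records. The case $g=1$ is $\varepsilon$-DP. The case $g=n$ is $\varepsilon$-integral privacy ($\varepsilon$-IP).

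Thus $\varepsilon$-IP says that the distributions $\mathcal A(D)$ form an $\varepsilon$-mollifier. We assume for simplicity that $g$ divides $n$. To a private sampler we associate the number
$$
\Delta=\begin{cases}n^2\varepsilon^2/g&\text{if it is }(\varepsilon,g)\text{-private with }\varepsilon\le1,\\[2pt] 2n(1+\varepsilon)e^\varepsilon&\text{if it is }\varepsilon\text{-IP, for any }\varepsilon>0.\end{cases}\tag{1}
$$
When both cases apply, either value may be used.

▷ **Bagging.** Given a dataset $D$ of $j\ge n$ records, split it into $\lfloor j/g\rfloor$ consecutive blocks of size $g$ and discard the remainder. Select $n/g$ distinct blocks uniformly at random, in random order, and run $\mathcal A$ on them. We call the resulting distribution $L(D)$ the *bagged model*.

**Lemma 3.** For all distributions $P,P'$ and all $j\ge n$,
$$\mathbb E_{D\sim P^j}\,\mathrm{KL}(P',L(D))\le \mathrm{KL}(P',Q_P)+\frac{\Delta}{j}.$$

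(Proof in Appendix, §8.1.) With $P'=P$, the bagged model predicts the next record with the excess loss of a parametric model of dimension about $\Delta$.

▷ **Private selection.** We use the following theorem of Bun et al. (2019). Given $M$ candidate distributions, one of which is within TV distance $\tau$ of $P$, an $\varepsilon$-DP algorithm finds a candidate within $4\tau$ of $P$ with probability $1-\beta$ from
$$O\Big(\log\frac M\beta\cdot\Big(\frac1{\tau^2}+\frac1{\tau\varepsilon}\Big)\Big)\tag{2}$$
records drawn from $P$.

## 4 From samplers to learners, with approximation guarantees

Our central algorithm uses no data.

> **Algorithm 1** SELF$(\mathcal A,\alpha)$
>
> 1. **input:** a private sampler $\mathcal A$ with $n$ records, an error level $\alpha>0$;
> 2. set $m=\max\{n,\lceil\Delta/\alpha\rceil\}$ and $Q_0=\mathcal A(D_0)$, for any fixed dataset $D_0$;
> 3. draw $z_1,\dots,z_n$ independently from $Q_0$;
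> 4. **for** $j=n,\dots,m-1$, draw $z_{j+1}\sim L(z_1,\dots,z_j)$;
> 5. **return** the model $L(z_1,\dots,z_m)$.

▷ **SELF finds every target on which the sampler is accurate.** Define
$$\Lambda=2n\Big(\alpha+\frac{n\varepsilon}{g}\Big)+2\Delta+4\Delta\log\Big(1+\frac{\Delta}{n\alpha}\Big)+\log4.\tag{3}$$

**Theorem 4.** For every $P$ with $\mathrm{KL}(P,Q_P)\le\alpha$, the model $Q$ returned by SELF satisfies
$$\Pr[\mathrm{KL}(P,Q)\le4\alpha]\ge e^{-\Lambda}.$$

(Proof in Appendix, §8.2.) The first term of (3) pays for the initial $n$ points. The terms in $\Delta$ pay for all later points, whose cost decays like $\Delta/j$. The error $\alpha$ need not be small.

▷ **Private sampling implies private learning.** We run SELF $\lceil3e^\Lambda\rceil$ times and use the real data only to select among the results. This gives our main theorem.

**Theorem 5.** Suppose that a sampler as in (1) has KL error at most $\alpha\le1$ on a class $\mathcal P$. Then
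$$H(\mathcal P,3\sqrt\alpha)\le\Lambda.$$
Moreover, for every $\varepsilon'>0$, an $\varepsilon'$-DP algorithm learns every $P\in\mathcal P$ to TV error $6\sqrt\alpha$, with probability $0.9$, from
$$O\Big(\Lambda\Big(\frac1\alpha+\frac1{\varepsilon'\sqrt\alpha}\Big)\Big)$$
records.

In particular, fix $\alpha$, and let $\varepsilon\le1$ and $n\varepsilon\ge2$. An $\varepsilon$-DP sampler with $n$ records yields an $\varepsilon$-DP learner with
$$O\big(n^2(1+\varepsilon\log(n\varepsilon))\big)$$
records.

(Proof in Appendix, §8.3.) Running the sampler on $k$ disjoint datasets costs $kn$ records. At constant accuracy, this linear growth can therefore be stopped at $k\approx n(1+\varepsilon\log(n\varepsilon))$, where the same data buys a private model.

For integral privacy with constant $\varepsilon$ and $\alpha$, we have $\Lambda=O(n)$. An integrally private sampler then yields a density estimator with $O(n)$ records. Conversely, if $\mathcal P$ is a mollifier, one obtains an integrally private sampler by estimating a member of $\mathcal P$ and sampling from it. For such classes, the strategy of Husain et al., which learns a density first, has optimal sample size up to constants and the choice of the constant accuracy.

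As an example, consider all densities on $[0,1]$ with values in $[1/2,2]$. A sampler that knows the target has zero error with integral budget $\log4$. However, the class contains the densities $1+r_i/2$, where the $r_i$ are the Rademacher functions, and these are pairwise $1/4$ apart. With finitely many records, the KL error is therefore at least $1/144$ at every finite budget.

▷ **Efficient samplers give efficient generative models.** We now turn to TV error.

**Theorem 6.** Let $\varepsilon\le1$. Let $\mathcal A$ and $\mathcal A'$ be $\varepsilon$-DP samplers with $n$ and $n'$ records, with TV errors at most $\tau$ and $\tau/n$ on $\mathcal P$. Put $m=\max\{n,\lceil(n\varepsilon/\tau)^2\rceil\}$. Run $\mathcal A'$ on $m$ disjoint datasets and release the list $Z$ of outputs. This release is $\varepsilon$-DP, and the bagged model of $\mathcal A$ satisfies
$$\mathbb E\,\mathrm{TV}(P,L(Z))\le3\tau\qquad\text{for all }P\in\mathcal P.$$

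(Proof in Appendix, §8.4.) Training takes $m$ calls to $\mathcal A'$. Each later sample takes one call to $\mathcal A$ and no further privacy budget. Hence, if private sampling takes time polynomial in the problem size and $1/\tau$, so does privately learning a generator.

▷ **Which classes can be sampled privately.**

**Theorem 7.** The following are equivalent for a class $\mathcal P$.

- (a) $\mathcal P$ is totally bounded.
- (b) For all $\varepsilon,\tau>0$, some $\varepsilon$-DP algorithm learns $\mathcal P$ to TV error $\tau$, with probability $1-\tau$, from finitely many records.
- (c) For all $\varepsilon,\tau>0$, some $\varepsilon$-DP sampler has TV error at most $\tau$ on $\mathcal P$.
- (d) For all $\tau>0$, some integrally private sampler with a finite budget has TV error at most $\tau$ on $\mathcal P$.
- (e) For all $\tau>0$, some sampler with $\sup_{D,D'}\mathrm{KL}(\mathcal A(D),\mathcal A(D'))<\infty$ has TV error at most $\tau$ on $\mathcal P$.

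(Proof in Appendix, §8.4.) The equivalence of (a) and (b) is due to Bun et al. (2019). The new implication is (e) ⇒ (a). It also covers concentrated DP, by the group privacy bound of Bun and Steinke (2016).

## 5 Extremal examples

We now show that Theorem 5 is sharp.

**Theorem 8.** Fix $\alpha\in(0,10^{-3}]$. There are $c,C>0$, depending only on $\alpha$, such that in each case below some sampler with $n$ records has KL error at most $\alpha$ on a finite class $\mathcal P$.

- (i) If $\varepsilon\le1$ and $n\varepsilon/g\ge C$, the sampler is $(\varepsilon,g)$-private and $\log|\mathcal P|\ge cn^2\varepsilon/g$.
- (ii) If $\varepsilon\le1$ and $n\varepsilon\ge C$, the sampler is $\varepsilon$-DP and $\log|\mathcal P|\ge cn^2\varepsilon^2\log(n\varepsilon)$.
- (iii) If $\varepsilon\ge C$, the sampler is $\varepsilon$-IP and $\log|\mathcal P|\ge cne^\varepsilon$.

The members of $\mathcal P$ are at pairwise TV distance at least $1/2$ in (i) and (ii), and at least $1/3$ in (iii). In (i) and (ii), every $\varepsilon$-DP learner with the accuracy of Theorem 5 needs at least $(\log|\mathcal P|-1)/\varepsilon$ records.

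(Proof in Appendix, §8.5.) Taking the larger of (i) and (ii) with $g=1$, we find that the worst-case cost of privately learning a class that can be privately sampled from $n$ records is
$$\Theta\big(n^2(1+\varepsilon\log(n\varepsilon))\big).$$

▷ **Linear equations.** In (i), a record is a random linear equation satisfied by a secret vector. The sampler can recover the whole secret, but has to reveal only one more equation.

▷ **Gaussians.** In (ii), the targets are Gaussians in dimension $d\asymp(n\varepsilon)^2$. For constant $\varepsilon$, the sampler has far too few records to estimate the target. It tilts a standard Gaussian by one halfspace classifier per record. This is an exponential family with bounded classifiers as sufficient statistics, the form used by Husain et al. A single such tilt is, in direction, the local randomizer of Duchi et al. (2013).

▷ **Histograms.** In (iii), the sampler essentially repeats one of its records. A large integral budget permits this on an alphabet of size about $ne^\varepsilon$.

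## 6 Discussion: sampling, prediction and small errors

Why does sampling behave differently from prediction? A predictor may extract any amount of information from its inputs without having to reproduce them. A sampler must reproduce their distribution, so its privacy also limits how informative the inputs can be.

This argument fails if the sampler may ignore a rare but very informative part of the target. KL error forbids that, while a fixed TV error allows it. The next lemma locates the threshold. Its second part is a trapdoor construction in the spirit of Bun et al. (2024).

**Lemma 9.** Let $\varepsilon,\alpha\le1$ and $n\varepsilon\ge2$.

- (i) If an $\varepsilon$-DP sampler with $n$ records has TV error $\eta\le\alpha/(4n\varepsilon)$ on $\mathcal P$, then $H(\mathcal P,3\sqrt\alpha+2\eta)\le\Lambda$.
- (ii) Some $\varepsilon$-DP sampler with $n$ records has TV error $1/(n\varepsilon)$ on a class with $H(\mathcal P,1/40)=\infty$.

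*Proof.* (i) Let $P'$ be the measure $\min(P,Q_P)$, normalized to mass one. Then $\mathrm{TV}(P,P')\le\eta$ and $P'\le Q_P/(1-\eta)$. If $f\ge0$ and $\sup f\le e^\varepsilon\inf f$, then
$$\mathbb E_Pf\le\big(1+\eta(e^\varepsilon-1)\big)\mathbb E_{P'}f.$$
Applying this to one record at a time gives $Q_P\le e^{2n\varepsilon\eta}Q_{P'}$. Hence $\mathrm{KL}(P',Q_{P'})\le2\eta+2n\varepsilon\eta\le\alpha$. Apply Theorem 5 to the class of all such $P'$.

(ii) Let $\mathcal X$ be the disjoint union of $[0,1]$ and $\{1,2,\dots\}$. The sampler draws from the following density on $[0,1]$, where the sum is over the records $x$ in the discrete part:
$$1+\operatorname{clip}_{[-1/2,1/2]}\Big(\frac\varepsilon8\sum_x r_x\Big).$$
This integrates to one by symmetry. It is at least $1/2$, and replacing a record changes it by at most $\varepsilon/4$, so the sampler is $\varepsilon$-DP.

Put $\eta=1/(n\varepsilon)$ and $s=\mathbb E\min(\varepsilon N/8,1/2)$, where $N\sim\mathrm{Bin}(n,\eta)$. Since $\min(x,1/2)\ge x-x^2/2$, we have $s\ge1/8-1/64>1/10$. For the target $P_i=(1-\eta)(1+sr_i)+\eta\delta_i$, the output density is $1+sr_i$, so the TV error is $\eta$. Distinct targets are at distance at least $(1-\eta)s/2>1/40$. ∎

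The entropy bound also has no analogue under $(\varepsilon,\delta)$-DP with $\delta>0$. There, the class of all point masses can be sampled by releasing a value whose noisy count is large.

## 7 Conclusion

Under pure privacy, the classes that can be sampled are exactly the classes that can be learned. At constant budget and KL error, releasing one point instead of a model can reduce the number of records from $n^2\log n$ to $n$, and no further. Under integral privacy with a constant budget, one point already costs as many records as a density estimate. It remains open whether a polynomial-time reduction can match the sample size of Theorem 5.

## Appendix: table of contents

- §8.1 Proof of Lemma 3
- §8.2 Proof of Theorem 4
- §8.3 Proof of Theorem 5
- §8.4 Proofs of Theorems 6 and 7
- §8.5 Proof of Theorem 8

## 8 Proofs and formal results

Changing one block at a time shows that an $(\varepsilon,g)$-private sampler satisfies
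$$\mathcal A(D)\le e^{n\varepsilon/g}\mathcal A(D')\qquad\text{for all }D,D'.\tag{4}$$
We also use the following implication, for distributions $\mu,\nu$ and an event $E$:
$$\mathrm{KL}(\mu,\nu)\le R\ \text{ and }\ \mu(E)\ge\tfrac12\quad\Longrightarrow\quad\nu(E)\ge\tfrac14e^{-2R}.\tag{5}$$
Indeed, data processing gives $R\ge\mu(E)\log(1/\nu(E))-\log2$.

### 8.1 Proof of Lemma 3

Fix an event $S$ with $Q_P(S)>0$, and put
$$U(D)=\frac{L(D)(S)}{Q_P(S)}.$$
By (4), $U$ is bounded above and away from zero. Each selection of blocks has distribution $P^n$, so $\mathbb EU=1$. We claim that
$$\mathbb E[-\log U]\le\Delta/j.\tag{6}$$
Let $j'=g\lfloor j/g\rfloor$, so that $j'\ge\max(n,j/2)$.

*First case of (1).* Let $D'$ differ from $D$ in one block. That block is selected with probability $p=n/j'$. Suppose first that $p<1$, and condition on whether it is selected:
$$L(D)(S)=pu+(1-p)v,\qquad L(D')(S)=pu'+(1-p)v.$$
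Privacy gives $u'\le e^\varepsilon u$. It also gives $u'\le e^\varepsilon v$, because replacing the block by a uniformly chosen unselected block produces a uniform selection that avoids it. Therefore
$$L(D')(S)-L(D)(S)\le p(e^\varepsilon-1)\min(u,v)\le2p\varepsilon\,L(D)(S).$$
The resulting bound also holds for $p=1$, directly from privacy. By symmetry, changing one block changes $\log U$ by at most $2n\varepsilon/j'$.

The bounded differences inequality (McDiarmid, 1989) states that $\log\mathbb Ee^{F}-\mathbb EF\le\frac18\sum_ic_i^2$ whenever $F$ is a function of independent variables that changes by at most $c_i$ with the $i$th variable. Taking $F=\log U$ gives
$$\mathbb E[-\log U]\le\frac18\cdot\frac{j'}g\Big(\frac{2n\varepsilon}{j'}\Big)^2=\frac{n^2\varepsilon^2}{2gj'}\le\frac\Delta j.$$

*Second case of (1).* Here $g=n$, and $U$ is an average of $j'/n$ independent variables with mean one and values in $[e^{-\varepsilon},e^\varepsilon]$. Thus $\operatorname{Var}U\le e^\varepsilon n/j'$. For all $u\ge e^{-\varepsilon}$,
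$$u-1-\log u\le(1+\varepsilon)(u-1)^2.$$
For $u\ge1$ this follows from Taylor's formula. For $u=1-x<1$, the left side equals $x^2\sum_{i\ge0}x^i/(i+2)$, which is at most $x^2(1-\log u)$. Taking expectations proves (6).

Finally, let $\mathrm{KL}_\pi$ denote the divergence restricted to a finite partition $\pi$. We may assume $\mathrm{KL}(P',Q_P)<\infty$. Multiplying (6) by $P'(S)$ and summing over the cells with $P'(S)>0$ gives
$$\mathbb E\,\mathrm{KL}_\pi(P',L(D))\le\mathrm{KL}_\pi(P',Q_P)+\Delta/j.$$
Along refining partitions that generate the Borel sets, $\mathrm{KL}_\pi$ increases to $\mathrm{KL}$. Monotone convergence completes the proof. ∎

### 8.2 Proof of Theorem 4

Let $\nu$ be the distribution of $(z_1,\dots,z_m)$. By (4), $Q_P\le e^{n\varepsilon/g}Q_0$, so $\mathrm{KL}(P,Q_0)\le\alpha+n\varepsilon/g$. The chain rule and Lemma 3 give
$$
\begin{aligned}
\mathrm{KL}(P^m,\nu)&=n\,\mathrm{KL}(P,Q_0)+\sum_{j=n}^{m-1}\mathbb E_{D\sim P^j}\mathrm{KL}(P,L(D))\\
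&\le n\Big(\alpha+\frac{n\varepsilon}g\Big)+(m-n)\alpha+\Delta\sum_{j=n}^{m-1}\frac1j.
\end{aligned}
$$
We have $m-n\le\Delta/\alpha$. Since $1/j\le2\log(1+1/j)$, the last sum is at most $2\log(1+\Delta/(n\alpha))$. Hence
$$\mathrm{KL}(P^m,\nu)\le(\Lambda-\log4)/2.$$

Let $E=\{D\in\mathcal X^m:\mathrm{KL}(P,L(D))\le4\alpha\}$. Under $P^m$, Lemma 3 bounds the mean of this divergence by $\alpha+\Delta/m\le2\alpha$. Markov's inequality gives $P^m(E)\ge1/2$, and (5) gives $\nu(E)\ge e^{-\Lambda}$. ∎

### 8.3 Proof of Theorem 5

By Theorem 4 and Pinsker's inequality, for each $P\in\mathcal P$ the output of SELF is within TV distance $\sqrt{2\alpha}$ of $P$ with probability at least $e^{-\Lambda}$. The distribution of this output does not depend on $P$. For targets at pairwise distance greater than $3\sqrt\alpha>2\sqrt{2\alpha}$, these events are disjoint. There are therefore at most $e^\Lambda$ such targets.

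Among $\lceil3e^\Lambda\rceil$ independent runs, some model is within $\sqrt{2\alpha}$ of $P$, except with probability $e^{-3}<0.05$. The runs use no data. Apply (2) with $\tau=\sqrt{2\alpha}$ and $\beta=0.05$, and note that $4\sqrt2<6$.

For the last statement, take $g=1$ and $\varepsilon'=\varepsilon$. For fixed $\alpha$, (3) gives $\Lambda=O(n^2\varepsilon+n^2\varepsilon^2\log(n\varepsilon))$. ∎

### 8.4 Proofs of Theorems 6 and 7

*Theorem 6.* Each record enters one call to $\mathcal A'$, so $Z$ is $\varepsilon$-DP. Let $P'$ be the output distribution of $\mathcal A'$ on the target $P$. Then $Z\sim(P')^m$ and $\mathrm{TV}(P,P')\le\tau/n$.

Lemma 3 gives $\mathbb E\,\mathrm{KL}(Q_{P'},L(Z))\le\Delta/m\le\tau^2$. By the inequalities of Pinsker and Jensen, $\mathbb E\,\mathrm{TV}(Q_{P'},L(Z))\le\tau$. Also $\mathrm{TV}(Q_P,Q_{P'})\le n\,\mathrm{TV}(P,P')\le\tau$. Hence
$$\mathbb E\,\mathrm{TV}(P,L(Z))\le\mathrm{TV}(P,Q_P)+\mathrm{TV}(Q_P,Q_{P'})+\mathbb E\,\mathrm{TV}(Q_{P'},L(Z))\le3\tau.\tag{7}$$
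∎

*Theorem 7.* Applying (2) to a finite cover gives (a) ⇒ (b). Sampling from the learned distribution gives (b) ⇒ (c). Inequality (4) gives (c) ⇒ (d), and (d) ⇒ (e) is immediate.

Assume (e) and fix $\tau>0$. Take a sampler $\mathcal A$ with $n$ records, TV error at most $\tau$, and pairwise KL divergences at most $B$. We first build an estimator of $Q_P$ by the truncation argument used in soft covering (Han and Verdú, 1993).

Let $P$ be any distribution. By convexity, $\mathrm{KL}(\mathcal A(D),Q_P)\le B$. The density $f_D=d\mathcal A(D)/dQ_P$ therefore satisfies, for $K>1$,
$$\int f_D\mathbf 1\{f_D>K\}\,dQ_P\le\frac{B+1}{\log K}.$$
Let $\bar L$ be the average of $\mathcal A(D_1),\dots,\mathcal A(D_t)$ for independent $D_i\sim P^n$. Since $\mathbb E_Df_D=1$ almost everywhere, the truncated density $f_D\mathbf 1\{f_D\le K\}$ has pointwise variance at most $K$. Treating the truncated part and the remainder separately gives
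$$\mathbb E\,\mathrm{TV}(\bar L,Q_P)\le\frac12\sqrt{\frac Kt}+\frac{B+1}{\log K}.$$
Choose $K$ and then $t$ so that this is at most $\tau$. These choices do not depend on $P$. Put $m=nt$, and view $\bar L$ as a function on $\mathcal X^m$.

Now take a second sampler $\mathcal A'$ with TV error at most $\tau/n$ and pairwise KL divergences at most $B'$. Let $Q_0'$ be its output distribution on a fixed dataset. For $P\in\mathcal P$, let $P'$ be its output distribution on the target $P$. Convexity gives $\mathrm{KL}(P',Q'_0)\le B'$.

As in (7), $\mathbb E_{Z\sim(P')^m}\mathrm{TV}(P,\bar L(Z))\le3\tau$. By Markov's inequality and (5),
$$(Q_0')^m\big\{Z:\mathrm{TV}(P,\bar L(Z))\le6\tau\big\}\ge\tfrac14e^{-2mB'}.$$
These events are disjoint for targets more than $12\tau$ apart. Thus $H(\mathcal P,12\tau)\le2mB'+\log4<\infty$, which proves (a). ∎

### 8.5 Proof of Theorem 8

**(i) Linear equations.** Let $q$ be the largest power of two not exceeding $e^{n\varepsilon/(16g)}$, and let $k=\lfloor n/4\rfloor$. For $C$ large, $q\ge4/\alpha\ge16$ and $n\ge4$. For $\theta\in\mathbb F_q^k$, let $P_\theta$ be the distribution of $(a,\langle a,\theta\rangle)$ with $a$ uniform in $\mathbb F_q^k$. Distinct members are at TV distance $1-1/q$, and $\log|\mathcal P|=k\log q\ge cn^2\varepsilon/g$.

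Given records $(a_i,b_i)$, the sampler draws $a$ uniformly and defines
$$\operatorname{err}(b)=\min_{\theta':\,\langle a,\theta'\rangle=b}\#\{i:\langle a_i,\theta'\rangle\ne b_i\}.$$
It outputs $(a,b)$, with $b$ drawn with probability proportional to $\exp(-\varepsilon\operatorname{err}(b)/(2g))$. If $a=0$, it outputs $(0,0)$. This is an exponential mechanism (McSherry and Talwar, 2007). Changing $g$ records changes each weight, and their sum, by a factor of at most $e^{\varepsilon/2}$. The sampler is therefore $(\varepsilon,g)$-private.

For a fixed $v\ne0$, the probability that $\langle a_i,v\rangle=0$ for more than $3n/4$ indices is at most $2^nq^{-3n/4}\le q^{-n/2}$. By a union bound, with probability at least $1-q^{k-n/2}\ge1-1/q$, this happens for no $v\ne0$. On that event, the correct value of $b$ has $\operatorname{err}(b)=0$ and every other value has $\operatorname{err}(b)\ge n/4$. The wrong values then have total weight at most $qe^{-n\varepsilon/(8g)}\le1/q$. Hence $Q_{P_\theta}\ge(1-1/q)^2P_\theta$, and the KL error is at most $4/q\le\alpha$.

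**(ii) Gaussians.** Let $d$ be large and $r=d^{1/10}$. Consider $P_\theta=\mathcal N(\theta,I_d)$ with $|\theta|=r$. Below, $o(1)$ refers to $d\to\infty$, uniformly in $\theta$ and $\varepsilon\le1$.

A maximal $2$-separated subset of this sphere has at least $(r/2)^{d-1}$ points, because its projection onto a hyperplane is a $2$-cover of a ball of radius $r$ in dimension $d-1$. These points define $\mathcal P$. The corresponding Gaussians are at TV distance at least $2\Phi(1)-1>1/2$, where $\Phi$ is the standard normal distribution function.

*The sampler.* Let $\gamma=\mathcal N(0,I_d)$, and set
$$\ell=\lceil13\sqrt d/\varepsilon\rceil,\qquad\lambda=\frac{\sqrt{\pi d/2}}{\ell}\le\frac\varepsilon{10},\qquad K=\frac{32}\alpha,\qquad T=\lceil4K\log K\rceil.$$
For a batch $D=(x_1,\dots,x_\ell)$, define
$$w_D(y)=\prod_{i=1}^\ell\big(1+\lambda\operatorname{sign}\langle x_i,y\rangle\big),\qquad Z_D=\int w_D\,d\gamma.$$
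By rotation invariance, $z=\mathbb E_{D\sim P_\theta^\ell}Z_D$ is the same for every $\theta$ on the sphere. It is thus a public constant.

The sampler processes $T$ disjoint batches. A batch *accepts* with probability $Z_D/(Z_D+Kz)$, and then produces a point from $w_D\gamma/Z_D$. The output is the point of the first accepting batch, or a draw from $\gamma$ if no batch accepts.

*Privacy.* A batch produces $y$ with density $w_D(y)/(Z_D+Kz)$ relative to $\gamma$, and rejects with probability $Kz/(Z_D+Kz)$. Replacing a record changes either quantity by a factor of at most $((1+\lambda)/(1-\lambda))^2\le e^\varepsilon$. Each record lies in at most one batch, so the sampler is $\varepsilon$-DP.

*The mean tilt is close to the target.* Write $\hat y=y/|y|$ and $t=t(y)=\langle\theta,\hat y\rangle$. Then
$$W(y):=\mathbb E\,w_D(y)=\big(1+\lambda(2\Phi(t)-1)\big)^\ell.$$
Let $\widetilde P=W\gamma/z$, which is a probability distribution. We have $\ell\lambda\sqrt{2/\pi}=\sqrt d$ and $\ell\lambda^2\le0.13\sqrt d$. We also use the elementary bounds
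$$|2\Phi(t)-1|\le\sqrt{2/\pi}\,|t|,\qquad \big|2\Phi(t)-1-\sqrt{2/\pi}\,t\big|\le\sqrt{2/\pi}\,|t|^3/6,$$
and $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$. Together they give
$$W\le1+e^{\sqrt d\,t},\qquad\log W\ge\sqrt d\,(t-t^2-|t|^3).\tag{8}$$

For $u$ uniform on the unit sphere, the even moments of $\sqrt d\,u_1$ are at most those of a standard Gaussian. Hence
$$\mathbb E\,e^{\sqrt d\langle v,u\rangle}\le e^{|v|^2/2}\qquad\text{for all }v.\tag{9}$$
By (8) and (9), $z\le1+e^{r^2/2}$.

Under $y\sim P_\theta$, we have $\langle\theta,y\rangle\sim\mathcal N(r^2,r^2)$, and $|y|^2$ stochastically dominates $\chi^2_d$. Hölder's inequality gives
$$\|t\|_{L_3}\le\|\langle\theta,y\rangle\|_{L_6}\,\big\||y|^{-1}\big\|_{L_6}=O(r^2/\sqrt d)=O(d^{-3/10}).$$
Moreover, $\||y|-\sqrt d\|_{L_2}\le\||y|^2-d\|_{L_2}/\sqrt d=O(1)$. Since $\langle\theta,y\rangle=t|y|$, (8) implies
$$\kappa:=\mathbb E_{P_\theta}[\langle\theta,y\rangle-\log W]\le\mathbb E\big[t(|y|-\sqrt d)\big]+\sqrt d\,\mathbb E[t^2+|t|^3]=O(d^{-1/10}).$$
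Now $0\le\mathrm{KL}(P_\theta,\widetilde P)=\kappa-r^2/2+\log z$. For large $d$, we conclude that
$$\mathrm{KL}(P_\theta,\widetilde P)=o(1),\qquad z\ge\tfrac12e^{r^2/2}.\tag{10}$$

*The normalizer is controlled.* Put
$$J(y)=\frac{\mathbb E[w_D(y)Z_D]}{W(y)\,z}=\int\frac{\mathbb E[w_D(y)w_D(y')]}{W(y)W(y')}\,d\widetilde P(y').$$
Gebelein's inequality (1941) states that functions of two jointly Gaussian variables with correlation $\rho$ have correlation at most $|\rho|$ in absolute value. The covariance of $\operatorname{sign}\langle x,y\rangle$ and $\operatorname{sign}\langle x,y'\rangle$ is therefore at most $|\langle\hat y,\hat y'\rangle|$. Each factor of $w_D$ has mean at least $0.9$, so the integrand is at most
$$\big(1+\lambda^2|\langle\hat y,\hat y'\rangle|/0.81\big)^\ell\le e^{\sqrt d\,|\langle\hat y,\hat y'\rangle|}.$$
Using $e^{|x|}\le e^x+e^{-x}$, followed by (8), (9) and (10), we obtain
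$$J(y)\le\frac1z\sum_\pm\Big(e^{1/2}+e^{|\theta\pm\hat y|^2/2}\Big)\le14\,e^{|t(y)|}.\tag{11}$$

*Accuracy.* Let $\nu(dy)=\mathbb E[w_D(y)/(Z_D+Kz)]\,\gamma(dy)$ be the subprobability measure produced by one batch, and let $p$ be its mass. Apply Jensen's inequality under the distribution of $D$ reweighted by $w_D(y)/W(y)$. This gives
$$\nu\ge\frac{\widetilde P}{K+J}.$$
We have $p=\mathbb E[Z_D/(Z_D+Kz)]\le1/K$. By (10), Pinsker's inequality and the bound on $\|t\|_{L_3}$, we have $\widetilde P(|t|\le1)\ge1/2$ for large $d$. Then (11) gives $p\ge1/(2(K+14e))\ge1/(4K)$, so $(1-p)^T\le1/K$. The output distribution therefore satisfies
$$Q_{P_\theta}\ge\frac{1-(1-p)^T}{p}\,\nu\ge\frac{1-1/K}{1+J/K}\,\widetilde P.$$
By (11), $\log(1+J/K)\le|t|+14/K$. Hence
$$\mathrm{KL}(P_\theta,Q_{P_\theta})\le\mathrm{KL}(P_\theta,\widetilde P)+\frac{16}K+\mathbb E_{P_\theta}|t|=\frac\alpha2+o(1).$$

The sampler uses $T\ell\le14T\sqrt d/\varepsilon$ records. Given $n$ and $\varepsilon$, take $d=\lfloor(n\varepsilon/(14T))^2\rfloor$ and ignore any spare records. For $C$ large, the KL error is at most $\alpha$, and
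$$\log|\mathcal P|\ge(d-1)\log(r/2)\ge cn^2\varepsilon^2\log(n\varepsilon).$$

**(iii) Histograms.** Let $k$ be the largest even integer not exceeding $\alpha^2ne^\varepsilon/16$. For $C$ large, $k\ge2n$. The Gilbert–Varshamov argument gives $e^{\Omega(k)}$ subsets of $[k]$ of size $k/2$ whose uniform distributions are pairwise at least $1/3$ apart. These distributions form $\mathcal P$.

Let $\widehat P$ be the empirical distribution, $M=2k/(\alpha n)$, and $F=(1-\alpha/4)\min(k\widehat P,M)$. The sampler has density $F+1-\bar F$ relative to the uniform distribution, where $\bar F$ is the average of $F$ over $[k]$. This density lies in $[\alpha/4,2M]$, and $8M/\alpha\le e^\varepsilon$, so the sampler is $\varepsilon$-IP.

For every $y$, since $P(y)\le2/k$,
$$\mathbb E(k\widehat P(y))^2\le kP(y)(2+k/n)\le kP(y)\cdot2k/n.$$
The inequality $\min(x,M)\ge x-x^2/(4M)$ now gives $\mathbb EF(y)\ge(1-\alpha/4)^2kP(y)$. Thus $Q_P\ge(1-\alpha/4)^2P$, and the KL error is at most $\alpha$.

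**The learning lower bound.** This is the standard packing argument. Suppose that an $\varepsilon$-DP learner with $N$ records has TV error at most $6\sqrt\alpha<1/4$, with probability $0.9$, on the class in (i) or (ii). By group privacy, on any fixed dataset its output is within $6\sqrt\alpha$ of each given $P\in\mathcal P$ with probability at least $0.9e^{-N\varepsilon}$. These events are disjoint, so $0.9\,|\mathcal P|\,e^{-N\varepsilon}\le1$. Hence $N\ge(\log|\mathcal P|-1)/\varepsilon$. ∎
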